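\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Asian Calls with Three or More Dates]{Optimal Models for Asian Calls with Three or More Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stebegg showed that, for a continuous first marginal, the extreme prices of an Asian call with two averaging dates are attained by martingale transports on two or three graphs. We determine how much of this survives for $n\geq 3$ dates with all marginals given. If the first marginal is continuous, there are a maximiser and a minimiser whose transition kernels are singular with respect to Lebesgue measure and whose last kernel has at most two, respectively three, atoms. Singularity is sharp in the sense of capacity. For every decreasing weight for which an interval has finite energy, there are marginals with continuous densities such that the optimiser is unique and all its kernels but the last have finite energy. In particular these kernels can be atomless and of Hausdorff dimension one. Even for $C^\infty$ densities, finitely many graphs do not suffice for $n\geq3$, and countably many do not suffice for $n\geq4$.
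\end{abstract}

\maketitle

\section{Introduction}

The prices of European calls of one maturity determine the law of the underlying at that date, but say little about its dynamics. Following Hobson \cite{Ho98}, one therefore asks for the range of prices that an exotic option can have under all martingale models with the observed marginals. For finitely many dates this is a problem of optimal martingale transport \cite{BHP13}. The extreme models are often very simple: given the present price, the next one takes only two or three values.

Stebegg \cite[Theorem 4.2]{St14} proved such a result for the Asian call with two averaging dates. If the first marginal is continuous and the second has a third moment, then some maximiser lives on two graphs and some minimiser on three. Asian options usually average over many more dates, so it is natural to ask how far this theorem extends.

For $n\geq3$ dates we show that it extends to the last transition and fails at all earlier ones. If the first marginal is continuous, there is an optimiser whose last transition has the form found by Stebegg and whose earlier transitions are concentrated on Lebesgue null sets. Our examples show that ``null sets'' cannot be replaced by finite sets, countable sets, sets of dimension less than one, or sets of capacity zero for any prescribed capacity that is positive on intervals. Their marginals have continuous densities and their optimiser is unique, so no selection among optimisers can help. They rest on the observation that every bounded martingale on $n-1$ dates is the beginning of an optimal model, for a suitable last marginal.

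We first fix notation and review earlier work. Then we state the two main theorems, construct the examples and prove the positive result. The last section treats marginals with $C^\infty$ densities.

\section{The Pricing Problem with Finitely Many Dates}

Let $X_1,\dots,X_n$ be the coordinates on $\R^n$. Put $S_j:=X_1+\dots+X_j$ and $\mathcal F_j:=\sigma(X_1,\dots,X_j)$, and write $\lambda$ for Lebesgue measure. Marginals $\mu_1,\dots,\mu_n$ always have finite first moments and increase in convex order. A measure is \emph{continuous} if it has no atoms.

\begin{definition}[Optimisers and Kernels]
Let $\M=\M(\mu_1,\dots,\mu_n)$ be the set of martingale laws on $\R^n$ with these marginals. Given $K\in\R$, a \emph{maximiser} (\emph{minimiser}) is an element of $\M$ which maximises (minimises)
\[ E_\pi|S_n-K| . \]
The \emph{kernel of $\pi$ at date $j$} is the conditional law of $X_j$ given $\mathcal F_{j-1}$.
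\end{definition}

Since $2x_+=|x|+x$ and $E[S_n]$ is fixed, these are the extreme models for the Asian call $(S_n/n-K/n)_+$. The set $\M$ is non-empty, convex and weakly compact, and integrals of continuous functions of linear growth are continuous on it \cite{BHP13}. Thus optimisers exist. Adding $a$ to all prices and $na$ to $K$ does not change the problem. In particular, every compactly supported example can be moved to positive prices and a positive strike.

\begin{definition}[Energy]
A \emph{weight} is a continuous non-increasing function $k:[0,\infty)\to[0,\infty]$ with $\int_0^1k(r)\,dr<\infty$. The \emph{$k$-energy} of a finite measure $\theta$ on $\R$ is
\[ I_k(\theta):=\iint k(|u-u'|)\,\theta(du)\,\theta(du') . \]
We say that $\theta$ has \emph{full dimension} if it vanishes on all Borel sets of Hausdorff dimension less than one.
\end{definition}

The integrability condition says that Lebesgue measure on an interval has finite energy. If it fails, no probability measure $\theta$ has finite energy, because $(\theta\otimes\theta)(|u-u'|<r)\geq c_\theta r$ for $r\leq1$ and some $c_\theta>0$.

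Let $k_0(r):=r^{-1}\log^{-2}r$ for $r\leq e^{-2}$, extended as a constant. This weight dominates a multiple of $r^{-s}$ for every $s<1$. Hence a measure of finite $k_0$-energy has full dimension \cite[Theorem 8.7]{Ma95}.

\section{A Short Survey of Known Optimisers}

For two dates, optimisers on finitely many graphs were found by Hobson and Neuberger \cite{HN12} for the forward start straddle, and by Beiglb\"ock and Juillet \cite{BJ16} for large classes of costs. Stebegg's theorem for $|x+y|$ combines the variational lemma of \cite{BJ16} with a secondary optimisation. Later work on continuous averaging \cite{CK17,HS19} solves the pricing problem when no intermediate marginal is given.

Less is known for several dates. Nutz, Stebegg and Tan \cite{NST20} obtain two-point kernels at every date when the first marginal is continuous and the payoff is a sum of Spence--Mirrlees functions of the pairs $(X_1,X_j)$. Pass and Hiew \cite{PH25} treat three dates and sums of pairwise costs under special assumptions, such as a middle marginal with two or three atoms. Neither class contains the Asian call. Asian-type payoffs with several marginals have been studied numerically in \cite{GO19,EKK24}, and the three-date plots in \cite{GO19} suggest supports made of curves. We know of no earlier theorem or counterexample on the size of the kernels for $n\geq3$.

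Without the martingale constraint, costs depending on a sum of three variables need not admit optimal maps \cite{GKR19}. Other ideas that we borrow are credited where they are used.

\section{Structure of the Optimisers}

The first theorem says what remains true for any number of dates.

\begin{theorem}\label{posthm}
Let $n\geq2$ and $K\in\R$, and suppose that $\mu_1$ is continuous. There are a maximiser and a minimiser such that almost surely the following hold.
\begin{enumerate}[(i)]
\item The kernels at all dates are singular with respect to $\lambda$.
\item The kernel at date $n$ is supported by at most two points for the maximiser, and by $K-S_{n-1}$ and at most two further points for the minimiser.
\end{enumerate}
\end{theorem}

The second theorem is our main result. It shows that (i) is sharp at every date before the last.

\begin{theorem}\label{negthm}
Let $n\geq3$ and let $k$ be a weight. There are $K>0$ and marginals $\mu_1,\dots,\mu_n$ with compact supports in $(0,\infty)$ and continuous densities, those of $\mu_1$ and $\mu_2$ being $C^\infty$, such that the maximiser is unique and its kernels at the dates $2,\dots,n-1$ almost surely have finite $k$-energy. The same holds for the minimiser, with a different $\mu_n$.
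\end{theorem}

Taking $k=k_0$ gives the following.

\begin{corollary}
For every $n\geq3$ there are marginals with continuous densities for which the unique maximiser has kernels of full dimension at the dates $2,\dots,n-1$. For these dates $j$ it gives mass zero to every set $\{X_j=T(X_1,\dots,X_{j-1})\}$ with $T$ Borel. The same holds for the minimiser.
\end{corollary}

The marginals in our examples are built for the purpose, and from the second date on their supports are disconnected. We make no claim about generic or lognormal marginals.

We prove Theorem \ref{negthm} in the next two subsections and Theorem \ref{posthm} in the remaining two.

\subsection{Prescribing All but the Last Date}

\begin{definition}
A compactly supported martingale law on $\R^d$ is \emph{decodable} if there are Borel functions $m_j$ with $X_j=m_j(S_j)$ almost surely for $j=1,\dots,d$. For $m\in\{0,\infty\}$ it is \emph{of class $C^m$} if its marginals, the law of $S_d$ and the signed measure $E[X_d;\,S_d\in\cdot\,]$ have $C^m$ densities.
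\end{definition}

In a decodable martingale, the running sum determines the whole past. This is a variant of the backward deterministic martingales of Nutz, Wang and Zhang \cite{NWZ22}, in which the current price does so.

\begin{theorem}\label{unithm}
Let $n\geq3$ and $K\in\R$, and let $\rho$ be a compactly supported martingale law on $\R^{n-1}$ with marginals $\mu_1,\dots,\mu_{n-1}$. There is a compactly supported $\mu_n$ with the following properties.
\begin{enumerate}[(i)]
\item Under some maximiser, $(X_1,\dots,X_{n-1})$ has law $\rho$.
\item If $\rho$ is decodable, this is the only maximiser.
\item If $\rho$ is of class $C^m$, then $\mu_n$ has a $C^m$ density.
\end{enumerate}
The same holds for minimisers, with a different $\mu_n$.
\end{theorem}

For maximisers, (i) resembles the known fact that a martingale with $|X_2-X_1|$ constant maximises the straddle for its own marginals; see for instance \cite{GKL19}. The proof of (ii) uses the case of equality in the conditional Jensen inequality, as does \cite[Proposition 3.8]{NWZ22}.

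\begin{proof}
After a translation we may assume $K=0$. Choose $R>0$ with $|X_j|\leq R$ under $\rho$, and put $L:=2nR$ and $S:=S_{n-1}$. Let $\alpha=-1$ for the maximiser and $\alpha=1$ for the minimiser. Extend $\rho$ to a martingale law $\pi$ by
\begin{equation}\label{laststep}
X_n:=\alpha S+\epsilon L,\qquad E[\epsilon\,|\,\mathcal F_{n-1}]=\frac{X_{n-1}-\alpha S}{L},
\end{equation}
where $\epsilon$ is a random sign. Let $\mu_n$ be the law of $X_n$.

(i) Let $\pi'\in\M$ be arbitrary, with expectation $E'$. Put $\epsilon:=\sgn X_n$ and $W:=X_n-\epsilon L$. These are functions of $X_n$, so their joint law does not depend on $\pi'$. Both $|S|$ and $|W|$ are at most $(n-1)R$, hence
\[ |S_n|=L+\epsilon W+\epsilon S . \]
The martingale property gives $E'[X_iX_j]=\int x^2\,d\mu_{i\wedge j}$. Therefore $E'[S^2]$ and $E'[X_nS]$ do not depend on $\pi'$ either. Now
\[ L\,\epsilon S=X_nS-WS=X_nS+\frac\alpha2\bigl((W-\alpha S)^2-W^2-S^2\bigr). \]
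It follows that, for a constant $C$ depending only on the marginals,
\[ E'|S_n|=C+\frac{\alpha}{2L}\,E'\bigl[(W-\alpha S)^2\bigr]. \]
So $\pi$ is optimal, and $\pi'$ is optimal if and only if $S=\alpha W$ almost surely.

(ii) Let $\pi'$ be optimal. Then $S_{n-1}$ is the same function of $X_n$ under $\pi$ and $\pi'$, so $(S_{n-1},X_n)$ has the same law under both. Suppose that $(S_j,X_{j+1})$ has the same law under both for some $j\leq n-1$. Then
\[ E'[X_j\,|\,S_j]=E'[X_{j+1}\,|\,S_j]=m_j(S_j), \]
and consequently
\[ E'\bigl[(X_j-m_j(S_j))^2\bigr]=E'[X_j^2]-E'[m_j(S_j)^2]=0 . \]
Indeed, the last two expectations are the same as under $\pi$, where they agree. Thus $X_j=m_j(S_j)$ under $\pi'$, and $(S_{j-1},X_j)$ has the same law under both measures. By backward induction the whole path is the same function of $X_n$ under $\pi$ and $\pi'$. Hence $\pi'=\pi$.

(iii) Let $f$ and $g$ be the densities of $S$ and of $E[X_{n-1};\,S\in\cdot\,]$. For $|s|<L$, the density of $\mu_n$ at $\alpha s\pm L$ is
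\[ \frac12 f(s)\pm\frac{g(s)-\alpha sf(s)}{2L}. \qedhere \]
\end{proof}

\begin{remark}\label{extrem}
For $\alpha=1$ we have $S_n=2S+\epsilon L$ with $\epsilon=\sgn S_n$, and $X_n=(S_n+\epsilon L)/2$. Hence \eqref{laststep} extends a decodable law of class $C^m$ to a decodable law of class $C^m$ with one more date.
\end{remark}

\subsection{Construction of the Examples}

It remains to find decodable martingales with large kernels. We use two lemmas. The first turns a sequence which is deterministic backwards in time into a decodable martingale.

Let $d\geq2$, and let $U_1,\dots,U_d$ be random variables bounded by $R>0$ such that $U_{j-1}=T_j(U_j)$ for Borel maps $T_j$. Put $V_1:=U_1$, $V_j:=U_j-U_{j-1}$ and $L_j:=(4d)^jR$. Given $U_d$, let $\epsilon_2,\dots,\epsilon_d$ be independent random signs with means $(V_{j-1}-V_j)/L_j$, and set
\begin{equation}\label{signs}
X_j:=V_j+\sum_{i=2}^j\epsilon_iL_i,\qquad j=1,\dots,d.
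\end{equation}

\begin{lemma}\label{signlem}
The process \eqref{signs} is a decodable martingale. Let $\theta_j:=\Law(U_j\,|\,U_{j-1})$. The kernel at date $j$ is the sum of a translate of $p_+\theta_j$ and a translate of $p_-\theta_j$, where $p_\pm$ are functions with values in $[1/4,3/4]$. The supports of the two parts are at distance at least $L_j$.
\end{lemma}

\begin{proof}
The increment $X_j-X_{j-1}=V_j-V_{j-1}+\epsilon_jL_j$ has mean zero given $(U_d,\epsilon_2,\dots,\epsilon_{j-1})$, so $X$ is a martingale. We have
\[ S_j=U_j+\sum_{i=2}^j(j-i+1)\,\epsilon_iL_i,\qquad L_l>R+d\sum_{2\leq i<l}L_i . \]
Hence $\epsilon_j,\epsilon_{j-1},\dots,\epsilon_2$ and finally $U_j$ can be read off from $S_j$. These variables determine $X_1,\dots,X_j$. So $X$ is decodable and $\mathcal F_j=\sigma(U_j,\epsilon_2,\dots,\epsilon_j)$.

The conditional law of $(\epsilon_2,\dots,\epsilon_{j-1})$ given $U_d$ depends only on $U_{j-1}$. Therefore $\Law(U_j\,|\,\mathcal F_{j-1})=\theta_j$. Finally, $X_j-U_j-\epsilon_jL_j$ is $\mathcal F_{j-1}$-measurable and $|V_j-V_{j-1}|\leq4R\leq L_j/2$. This gives the form of the kernel.
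\end{proof}

The second lemma provides the maps $T_j$. It applies the Fourier method for occupation densities of Berman \cite{Be69} (see also \cite{GH80}) to a lacunary Gaussian series adapted to $k$.

\begin{lemma}\label{roughlem}
Let $k$ be a weight and let $U$ have a bounded, compactly supported density $f$. There is a continuous $T:\R\to\R$ with the following properties.
\begin{enumerate}[(i)]
\item For each polynomial $w$, the images of $wf\,d\lambda$ under $T$ and under $u\mapsto u-T(u)$ have $C^\infty$ densities.
\item For each continuous $w$, these images have continuous densities.
\item $\Law(U\,|\,T(U))$ almost surely has finite $k$-energy.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the diameter of the support of $f$, and let $\gamma$ be the finite measure $(1+k(|r|))\,dr$ on $[-D,D]$. For any finite absolutely continuous measure, the proportion of its mass in $\{r:\cos br>1/2\}$ tends to $1/3$ as $b\to\infty$. So we can choose $b_1,b_2,\dots$ successively such that the sets
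\[ A_m:=\{r:\cos b_ir>1/2\text{ for all }i\leq m\} \]
satisfy $\gamma(A_m)\leq2^{-m}\gamma(\R)$. With independent standard Gaussian variables $N_m,N_m'$, put
\[ T(u):=\sum_{m\geq1}m^{-2}\bigl(N_m\cos b_mu+N_m'\sin b_mu\bigr). \]
Almost surely the series converges uniformly. We show that almost every realisation has the required properties.

The increment $T(u)-T(u')$ is centred Gaussian with variance $\sigma^2(u-u')$, where
\[ \sigma^2(r)=2\sum_{m\geq1}m^{-4}(1-\cos b_mr). \]
Outside $A_m$ we have $\sigma\geq m^{-2}$. With $A_0:=\R$ this gives
\begin{equation}\label{moments}
\int\sigma^{-q}\,d\gamma\leq\sum_{m\geq1}m^{2q}\gamma(A_{m-1})<\infty\qquad\text{for all }q>0.
\end{equation}

(i) For $c\in\{0,1\}$, $p\in\{0,1,\dots\}$ and $q>0$, \eqref{moments} yields
\[ E\Bigl|\int e^{i\xi(T(u)-cu)}u^pf(u)\,du\Bigr|^2\leq C_p\int e^{-\xi^2\sigma^2(r)/2}\,\gamma(dr)\leq C_{p,q}(1+|\xi|)^{-q}. \]
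Integrating against powers of $1+|\xi|$ shows that almost surely all the image measures lie in every Sobolev space $H^s(\R)$. They therefore have $C^\infty$ densities.

(ii) Suppose that $|w-\tilde w|\leq\delta$ on the support of $f$. Then the densities of the corresponding images differ by at most $\delta$ times the density for $w=1$, which is bounded. So (ii) follows from (i) and the Weierstrass approximation theorem.

(iii) Fix a realisation satisfying (i). Let $h$ be the density of $T(U)$ and let $\theta_x:=\Law(U\,|\,T(U)=x)$. By Lebesgue's differentiation theorem, applied to a countable dense set of continuous test functions, the measures
\[ \frac1{2\delta}\mathbf 1_{\{|T(u)-x|<\delta\}}f(u)\,du \]
converge weakly to $h(x)\theta_x$ as $\delta=1/m\to0$, for $\lambda$-almost every $x$. Since $I_k$ is weakly lower semicontinuous, Fatou's lemma bounds $\int h(x)^2I_k(\theta_x)\,dx$ by the lower limit of
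\[ \frac1{2\delta}\iint k(|u-u'|)\mathbf 1_{\{|T(u)-T(u')|<2\delta\}}f(u)f(u')\,du\,du' . \]
The expectation of this quantity is at most $\|f\|_\infty\int\sigma^{-1}d\gamma$, uniformly in $\delta$. By \eqref{moments} and Fatou's lemma again, the lower limit is almost surely finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negthm}]
Put $d:=n-1$ and let $U_d$ have a $C^\infty$ density with compact support. For $j=d,\dots,2$ let $T_j$ be the map of Lemma \ref{roughlem} for $U_j$, and put $U_{j-1}:=T_j(U_j)$. Each $U_j$ then has a compactly supported $C^\infty$ density $f_j$.

Let $\rho$ be the law of the process \eqref{signs}. It is decodable by Lemma \ref{signlem}. Its kernel at date $j$ has energy at most $2I_k(\theta_j)+2k(L_j)$, which is almost surely finite by Lemma \ref{roughlem} (iii).

Next we check that $\rho$ is of class $C^0$. Let $j\geq2$ and fix the values of $\epsilon_2,\dots,\epsilon_j$. Restricted to this event, the law of $U_j$ is $wf_j\,d\lambda$ with $w$ continuous, and $X_j-(U_j-T_j(U_j))$ is constant. So $\mu_j$ has a continuous density by Lemma \ref{roughlem} (ii). For $j=d$, on the same event, $S_d-U_d$ is constant and $X_d$ is a continuous function of $U_d$. Hence $\Law(S_d)$ and $E[X_d;\,S_d\in\cdot\,]$ have continuous densities.

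The density of $\mu_1$ is $f_1$. Given $U_2$, the probability of $\epsilon_2=\pm1$ is $\frac12\pm(U_2-2V_2)/(2L_2)$. Lemma \ref{roughlem} (i) with $w(u)=1$ and $w(u)=u$ thus shows that $\mu_2$ has a $C^\infty$ density.

Now apply Theorem \ref{unithm} with $K=0$ and translate to positive prices.
\end{proof}

\subsection{Singular Kernels}

Lindenstrauss \cite{Li65} showed that extreme doubly stochastic measures are singular. We also argue with extreme points, but our perturbations must preserve the martingale property and the law of the sum. The first lemma supplies such a perturbation for a single transition.

\begin{lemma}\label{cyclem}
Let $P$ be a probability measure on $\R^{j-1}$ whose first marginal is continuous, and let $t:\R^{j-1}\to\R$ be linear. Let $G\subseteq\R^{j-1}\times\R$ be a bounded Borel set with $(P\otimes\lambda)(G)>0$. There is a Borel function $f$ with $|f|\leq1$, vanishing outside $G$ but not almost everywhere, such that $f\cdot(P\otimes\lambda)$ annihilates all functions
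\begin{equation}\label{tests}
a_1(\omega)+a_2(\omega)y+a_3(y)+a_4(y+t(\omega))+a_5(y+t(\omega))\,y
\end{equation}
with bounded Borel $a_1,\dots,a_5$.
\end{lemma}

\begin{proof}
Write $G_\omega$ for the sections of $G$. By the density theorem there are an interval $J$ with rational endpoints and a bounded set $B$ with $P(B)>0$ such that $\lambda(J\setminus G_\omega)<\eta:=\lambda(J)/100$ for $\omega\in B$. Shrinking $B$, we may assume that $t$ varies by at most $\eta$ on it.

Suppose first that the law of $t$ under $P|_B$ is continuous. Take $\omega_1,\dots,\omega_4\in B$ such that $t_i:=t(\omega_i)$ is strictly increasing in $i$. Define a matrix $w$ by
\[ \sum_{i,l=1}^4w_{il}\,p_iq_l=\det\bigl(p,\,q,\,(t_i)_i,\,(1)_i\bigr),\qquad p,q\in\R^4 . \]
It is antisymmetric, and its rows and columns annihilate $(1)_i$ and $(t_i)_i$. For $v\in\R$ consider the signed measure
\[ \chi:=\sum_{i\neq l}w_{il}\,\delta_{(\omega_i,\;v-t_i-t_l)} . \]
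At these twelve points, the first two terms of \eqref{tests} are affine in $t_l$ for fixed $i$. The third term is symmetric in $(i,l)$. Since $y+t=v-t_l$, the last two are affine in $t_i$ for fixed $l$. So $\chi$ annihilates \eqref{tests}. On the other hand, Vandermonde's formula gives
\[ \int t(\omega)^3y^2\,d\chi=\sum_{i,l}w_{il}\,t_i^3t_l^2=\prod_{i<l}(t_i-t_l)>0 . \]

For each quadruple, the set of $v$ for which all twelve points lie in $G$ has measure at least $\lambda(J)-4\eta-12\eta>0$. Integrate $\chi$ over all such $(\omega_1,\dots,\omega_4,v)$ with respect to $P^{\otimes4}\otimes\lambda$. The $w_{il}$ are bounded, and each of the twelve points maps $P^{\otimes4}\otimes\lambda$ to $P\otimes\lambda$. The result therefore has a bounded density with respect to $P\otimes\lambda$ which vanishes outside $G$. It annihilates \eqref{tests}, and it is not zero because it does not annihilate $t^3y^2$. A multiple of this density is the required $f$.

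If the law of $t$ under $P|_B$ has an atom, shrink $B$ so that $t$ is constant on it. Then argue in the same way with
\[ \chi:=(\delta_{\omega_1}-\delta_{\omega_2})\otimes(\delta_{v-\eta}-2\delta_v+\delta_{v+\eta}), \]
where $\omega_1$ has a larger first coordinate than $\omega_2$. Such pairs have positive measure because the first marginal of $P$ is continuous. This $\chi$ annihilates \eqref{tests} and satisfies $\int x_1y^2\,d\chi>0$.
\end{proof}

The second lemma continues the perturbation to the later dates.

\begin{lemma}\label{pertlem}
Let $\mu_1$ be continuous, $\pi\in\M$ and $2\leq j\leq n$. Suppose that with positive probability the kernel of $\pi$ at date $j$ is not singular. Then there are $\pi^\pm\in\M$ under which $S_n$ and $(X_1,\dots,X_{j-1})$ each have the same law as under $\pi$, while the two laws of $(X_1,\dots,X_j)$ are distinct and have $\Law_\pi(X_1,\dots,X_j)$ as their midpoint.
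\end{lemma}

\begin{proof}
Write $\omega=(x_1,\dots,x_{j-1})$ and $y=x_j$, and let $P$ and $Q$ be the laws of $\omega$ and $(\omega,y)$. By assumption $Q$ is not singular with respect to $P\otimes\lambda$. So there are $c>0$ and a bounded Borel set $G$ with
\[ 0\neq Q_0:=c\,\mathbf 1_G\cdot(P\otimes\lambda)\leq Q . \]
Let $r\leq n-j+1$ be the largest integer such that $X_j=\dots=X_{j+r-1}$ almost surely, conditionally on $(\omega,y)$. Shrinking $G$, we may assume that $r$ is constant on it. Put $u:=x_1+\dots+x_{j-1}+ry$.

Suppose first that $j+r\leq n$, and let $\kappa_{\omega,y}$ be the conditional law of $\zeta:=(X_{j+r},\dots,X_n)$. It is a martingale law whose first coordinate $z$ has mean $y$ and is not constant. Shrinking $G$ twice more, we find $a<b$ and $\delta>0$ such that on $G$
\[ \kappa_{\omega,y}(z\leq a)\geq\delta,\qquad\kappa_{\omega,y}(z\geq b)\geq\delta, \]
and $y$ stays in an interval of length $\delta(b-a)$.

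Let $\bar\kappa_u$ and $\bar y_u$ be the conditional averages of $\kappa_{\omega,y}$ and $y$ given $u$ under $Q_0$. Let $\bar\kappa_u^-$ and $\bar\kappa_u^+$ be the normalised restrictions of $\bar\kappa_u$ to $\{z\leq a\}$ and $\{z\geq b\}$, and let $z_u^-$ and $z_u^+$ be their means of $z$. Put
\[ \tilde\kappa_{u,y}:=\bar\kappa_u+\frac{y-\bar y_u}{z_u^+-z_u^-}\,(\bar\kappa_u^+-\bar\kappa_u^-). \]
The coefficient is at most $\delta$ in absolute value, so this is a probability measure, and $z$ has mean $y$ under it. Its density with respect to the martingale law $\bar\kappa_u$ is a bounded function of $z$. Hence it is again a martingale law.

Take $f$ from Lemma \ref{cyclem} with $t(\omega)=(x_1+\dots+x_{j-1})/r$. Define $\pi^\pm$ by replacing the part $Q_0\otimes\kappa$ of $\pi$ with $((1\pm f)Q_0)\otimes\tilde\kappa$. In both parts the path equals $y$ at the dates $j,\dots,j+r-1$.

The terms $a_1$ and $a_2$ in \eqref{tests} show that the law of $\omega$ and the martingale property at date $j$ are preserved. The later steps are martingale steps by construction. The term $a_3$ shows that the marginals at the dates $j,\dots,j+r-1$ are preserved. The terms $a_4$ and $a_5$ say that $f$ and $fy$ have conditional mean zero given $u$ under $Q_0$. As $\tilde\kappa_{u,y}$ is affine in $y$, the conditional average of $(1\pm f)\tilde\kappa_{u,y}$ given $u$ is $\bar\kappa_u$. So the joint law of $(u,\zeta)$ on the replaced part is unchanged. This preserves the remaining marginals and the law of $S_n$. Finally, the law of $(\omega,y)$ under $\pi^\pm$ is $Q\pm fQ_0$.

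If $j+r=n+1$, then $S_n=u$ on $G$, and it suffices to replace $Q_0$ with $(1\pm f)Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{posthm} (Dates $2,\dots,n-1$)]
Let $\mathcal O_1$ be the compact convex set of all maximisers, or of all minimisers. Given $\mathcal O_{j-1}$, consider the laws of $(X_1,\dots,X_j)$ under its elements. They form a compact convex set, which has an extreme point $Q_j$ by the Krein--Milman theorem. Let $\mathcal O_j$ be the set of all optimisers under which $(X_1,\dots,X_j)$ has law $Q_j$.

Let $\pi\in\mathcal O_{n-1}$ and $2\leq j\leq n-1$. If the kernel at date $j$ were not almost surely singular, the measures $\pi^\pm$ of Lemma \ref{pertlem} would belong to $\mathcal O_{j-1}$. This contradicts the extremality of $Q_j$.
\end{proof}

\subsection{The Last Kernel}

Here we adapt the three-point exchange and the secondary optimisation of \cite{BJ16,St14}.

\begin{proof}[Proof of Theorem \ref{posthm} (Date $n$)]
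Choose $\pi\in\mathcal O_{n-1}$ to maximise
\[ E\bigl[\arctan(X_1)\,q(X_n)\bigr],\qquad q(z):=\sqrt{1+z^2}. \]
Write $\omega=(x_1,\dots,x_{n-1})$, with law $P$. Let $\kappa_\omega$ be the last kernel and $c(\omega):=K-S_{n-1}$, so that the cost is $|z-c(\omega)|$.

We first describe the exchange. Suppose there are disjoint compact intervals $J_1<J_2<J_3$, a number $\delta>0$ and a set $B$ with $P(B)>0$ on which $\kappa_\omega(J_i)\geq\delta$ for $i=1,2,3$. Let $\kappa_\omega^i$ be the normalised restrictions to these intervals. For $\omega,\omega'\in B$ choose $p\in(0,1)$ such that
\[ \chi:=p\,\kappa_\omega^1+(1-p)\,\kappa_\omega^3-\kappa_{\omega'}^2 \]
annihilates affine functions. Then $\int q\,d\chi>0$ by strict convexity.

Given a Borel set $D\subseteq B\times B$, subtract $\delta\chi$ from $\kappa_\omega$ and add it to $\kappa_{\omega'}$, integrating over $(\omega,\omega')\in D$ with respect to $P\otimes P$. The new kernel is non-negative because $\delta\sum_i\kappa_\omega^i\leq\kappa_\omega$. We obtain an element of $\M$ with the same law of $\omega$. With $F(x):=\int|z-x|\,\chi(dz)$, the cost and the secondary functional change by $\delta$ times the integrals over $D$ of
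\[ F(c(\omega'))-F(c(\omega))\qquad\text{and}\qquad(\arctan x_1'-\arctan x_1)\int q\,d\chi , \]
respectively. The set $D_0:=\{x_1'>x_1\}\subseteq B\times B$ has positive measure because $\mu_1$ is continuous. The choice $D=D_0$ strictly increases the secondary functional.

Now suppose that with positive probability the support of $\kappa_\omega$ contains three points other than $c(\omega)$. Using intervals with rational endpoints, we obtain the above situation with $c(B)$ contained in an interval $J_0$ disjoint from $J_1,J_2,J_3$. On $J_0$ the function $F$ is affine. Its slope is $2p$ if $J_1<J_0<J_2$, it is $-2(1-p)$ if $J_2<J_0<J_3$, and it is $0$ otherwise. If the slope is not zero and $c$ is not almost surely constant on $B$, then one of the sets $\{c(\omega')>c(\omega)\}$ and $\{c(\omega')<c(\omega)\}$ strictly improves the cost. Otherwise $D_0$ keeps the cost and increases the secondary functional. Both are impossible. This proves (ii) for the minimiser.

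For the maximiser it remains to exclude that, with positive probability, the support is $\{z_1<z_2<z_3\}$ with $c=z_m$ for a fixed $m$. Again choose $B$, $\delta$ and intervals $J_i\ni z_i$ as above. Now $F$ is non-negative, vanishes at $z_1(\omega)$ and $z_3(\omega)$, and is maximal at $z_2(\omega')$. For each $m$ this gives $F(c(\omega'))\geq F(c(\omega))$. So $D_0$ yields a maximiser in $\mathcal O_{n-1}$ with a larger secondary value, a contradiction.

A finitely supported kernel is singular, so (i) also holds at date $n$.
\end{proof}

\section{Notes on Smooth Marginals}

In Theorem \ref{negthm} the last density is only continuous. Smoothness of all densities does not restore Stebegg's theorem either.

\begin{theorem}\label{smooththm}
In each of the following cases there are $K>0$ and marginals with $C^\infty$ densities, compactly supported in $(0,\infty)$, such that the maximiser is unique and has the stated property.
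\begin{enumerate}[(i)]
\item For $n\geq3$: the kernel at date $2$ almost surely has infinitely many atoms.
\item For $n\geq4$ and any $\eta>0$: with probability at least $1-\eta$, the kernel at date $3$ has full dimension.
\end{enumerate}
The same holds for the minimiser, with a different $\mu_n$.
\end{theorem}

By Theorem \ref{unithm} and Remark \ref{extrem}, it suffices to construct a decodable martingale of class $C^\infty$ with the stated kernel, on two dates for (i) and on three dates for (ii). Throughout this section, $f$ is a $C^\infty$ probability density which is positive exactly on $(0,1)$, and $G$ is its distribution function.

\subsection{The three date case}

\begin{proof}[Proof of Theorem \ref{smooththm} (i)]
Let $U_1$ have density $f$. Let $N\geq1$ be an independent integer with $\mathbb P(N=i)$ proportional to $2^{-i^2}$, and put $U_2:=2^{-N}(1+U_1)$. Then $U_2$ determines $U_1$, and $\Law(U_2\,|\,U_1)$ has infinitely many atoms. By Lemma \ref{signlem}, the process \eqref{signs} with $d=2$ is a decodable martingale whose kernel has infinitely many atoms.

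Restricted to $\{N=i\}$ and to a value of $\epsilon_2$, the density of $U_1$ is $\mathbb P(N=i)f$ times an affine function with bounded coefficients. On this event $X_2$ and $S_2$ are affine in $U_1$, with slopes between $2^{-i}$ and $1$ in absolute value. Its contributions to the densities of $X_2$, $S_2$ and $E[X_2;\,S_2\in\cdot\,]$ therefore have $C^m$ norms of order at most $2^{-i^2+(m+1)i}$. These are summable in $i$ for every $m$.
\end{proof}

\subsection{The four date case}

With one more date, the law of $S_2$ can have a singular part although all marginals are smooth. This allows $S_2$ to be a smooth function of $S_3$ with large level sets. We begin with a map that has such level sets.

\begin{lemma}\label{cantorlem}
Let $a\in(0,1)$ and let $Z$ be uniform on $[0,1]$. There are a continuous map $\psi:[0,1]\to[0,1]$ and a closed nowhere dense set $F\subseteq[0,1]$, containing $0$ and $1$, with the following properties.
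\begin{enumerate}[(i)]
\item $\psi(Z)$ is uniform and $\lambda(F)=a$.
\item The set $\{\psi\notin F\}$ lies in $(0,1)$, and $\psi$ is locally affine on it.
\item $\Law(Z\,|\,\psi(Z)=x)$ has full dimension for almost every $x\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $1=a_0>a_1>\dots$ with limit $a$. Let $A\subseteq[0,1]$ be the symmetric Cantor set whose $2^m$ intervals of level $m$ have length $2^{-m}a_m$. Its points have binary addresses $(e_m)_{m\geq1}$, and given $Z\in A$ these are independent fair digits. On $A$ put
\[ t:=2\sum_{m\geq1}e_{m^2}3^{-m}, \]
and extend $t$ affinely to the gaps. Then $t$ is continuous, maps $[0,1]$ onto $[0,1]$, and maps $A$ onto the middle-thirds Cantor set $C$. The addresses of the two ends of a gap differ in all late digits, so $t$ is not constant on any gap.

The law of $t(Z)$ is thus $a$ times the Cantor measure plus an absolutely continuous measure, and it has full support. Its distribution function $H$ is a homeomorphism of $[0,1]$. Let $J$ be a compact interval in $[0,1]\setminus C$. By compactness $t^{-1}(J)$ meets only finitely many gaps of $A$. The image of each of these has its endpoints in $C$, so it contains $J$. Hence $H$ is affine on $J$. Now $\psi:=H\circ t$ and $F:=H(C)$ satisfy (i) and (ii).

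On $\{\psi(Z)\in F\}$ we have $Z\in A$ almost surely. Conditioning on $\psi(Z)$ then fixes the digits $e_{m^2}$ and leaves the others independent and fair. So the conditional law gives each interval of level $m$ mass at most $2^{-m+\sqrt m}$. An interval of length at most $2^{-m}a_m$ meets at most two of these. Hence for every $s<1$ each interval $I$ has mass at most $C_s\lambda(I)^s$, which implies (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooththm} (ii)]
Let $V$ have density $f$. Given $V$, let $\ell_2,\ell_3\in\{0,1\}$ be independent with mean $V$, and put $\ell:=(\ell_2,\ell_3)$. For $i\in\{0,1\}^2$ let $G_i$ be the distribution function of $V$ given $\ell=i$. It is a homeomorphism of $[0,1]$ and a diffeomorphism of $(0,1)$. The law of $V$ is equivalent to each of the four conditional laws. So if $a$ is close enough to $1$, the set $F$ of Lemma \ref{cantorlem} satisfies
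\begin{equation}\label{goodset}
\mathbb P\bigl(G_i(V)\in F\text{ for all }i\bigr)\geq1-\eta .
\end{equation}
Put $T_i:=G_i^{-1}\circ\psi\circ G$, a continuous map from $\R$ to $[0,1]$. We may realise $V$ as $T_\ell(U')$, where $U'$ has density $f$ and is independent of $\ell$. Then $U:=U'+2\ell_2+4\ell_3$ determines $\ell$, $U'$ and $V$.

Next we make the maps $T_i$ smooth by composition. The set $F^*:=\bigcup_iG_i^{-1}(F)$ is closed and nowhere dense, and each $T_i$ is smooth where its value is not in $F^*$. Choose smooth non-decreasing functions $\beta_1,\beta_2,\dots$ whose derivatives have compact supports in $(0,1)\setminus F^*$, such that the sets $\{\beta_m'>0\}$ cover $(0,1)\setminus F^*$. Each $\beta_m\circ T_i$ is constant near every point of $T_i^{-1}(F^*)$, so it is smooth on $\R$. It is also constant on each side of $[0,1]$.

Let $\beta:=\sum_m\delta_m\beta_m$ with sufficiently small $\delta_m>0$. Then $\beta$ and all $\tau_i:=\beta\circ T_i$ are smooth, and $|\beta|,|\beta'|,|\tau_i'|\leq1/2$. Since $F^*$ is nowhere dense, $\beta$ is strictly increasing on $[0,1]$.

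Given $U$, let $\epsilon_2$ and $\epsilon_3$ be independent signs with means
\[ \frac{2\ell_2-\beta(V)}{10}\qquad\text{and}\qquad\frac{2\beta(V)-\ell_3-U}{100}, \]
and define
\begin{align*}
X_1&:=V,\\
X_2&:=\beta(V)-V+10\epsilon_2,\\
X_3&:=U-\beta(V)+10\epsilon_2+100\epsilon_3 .
\end{align*}
Then $S_2=\beta(V)+10\epsilon_2$ and $S_3=U+20\epsilon_2+100\epsilon_3$. So $X$ is decodable and $\mathcal F_2=\sigma(V,\epsilon_2)$. Moreover,
\[ E[X_2-X_1\,|\,U]=2(\ell_2-V),\qquad E[X_3-X_2\,|\,U,\epsilon_2]=V-\ell_3 . \]
Given $V$, both labels have mean $V$, and $\ell_3$ is independent of $\epsilon_2$. Hence $X$ is a martingale.

We check that it is of class $C^\infty$. Restricted to a value of $\epsilon_2$, the variable $V$ has the smooth density $f(v)\bigl(\frac12\pm\frac{2v-\beta(v)}{20}\bigr)$, and $v\mapsto\beta(v)-v$ is a diffeomorphism. So $X_2$ has a smooth density. Now restrict to $\ell=i$ and to values of both signs. Since $\beta(V)=\tau_i(U')$, the density of $U'$ is $f$ times a smooth function. Up to constants, $S_3$ equals $U'$ and $X_3$ equals $U'-\tau_i(U')$, and the latter map is a diffeomorphism. So $X_3$, $S_3$ and $E[X_3;\,S_3\in\cdot\,]$ have smooth densities.

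Finally, on the event in \eqref{goodset}, $\Law(U'\,|\,V,\ell=i)$ has full dimension for every $i$. This follows from Lemma \ref{cantorlem} (iii) with $Z=G(U')$, because $G$ is Lipschitz. The kernel at date $3$ is absolutely continuous with respect to a finite sum of translates of these four laws. Hence it has full dimension too.
\end{proof}

\begin{remark}
One case is left open. We do not know whether, for exactly three dates and $C^\infty$ densities, some optimiser always lives on countably many graphs.
\end{remark}

\end{document}
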